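# The Label–Stream Trade-off for Emulating Pool-Based Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pool-based learner inspects $m$ unlabeled examples and adaptively requests $q$ labels. A stream-based learner must decide on each example as it arrives. Sabato and Hess showed that a stream learner can emulate any pool learner with the same number of labels, at an exponential cost in stream length, and left open how this cost falls when $k>q$ labels are allowed. We determine the trade-off. For $k\le m-2q$, the optimal expected stream length is $\binom mq/\binom{k-1}{q-1}$ up to a factor $3q$. For all remaining budgets, we determine it up to a polynomial in $m$. The length decreases to $(1+o(1))m$ as $k$ approaches $m$ when $q=o(\sqrt m)$. For much larger $q$, saving even one of the $m$ labels requires a superpolynomial stream. Our emulator hides the queries of the pool learner in a larger labeled set and resamples one pool element at a time. We also prove exponential lower bounds for learners that only need to match the accuracy of the pool learner.

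## 1 Introduction

Active learning is used when unlabeled examples are cheap and labels are expensive. Some applications, such as document classification, allow the examples to be stored and labeled in any order. In others, such as surveying the visitors of a website, a label is available only while its example is present. These are the pool-based and the stream-based settings. A general conversion from the first to the second would let every pool algorithm, together with its guarantees, be used on a stream.

Such a conversion spends two resources, labels and stream length. Existing results describe the two extremes. One can label a whole pool and read nothing further, or one can spend no extra labels and read an exponentially long stream. This paper studies the budgets in between.

### 1.1 Related Work

**Pool-to-stream emulation.** The problem is due to Sabato and Hess (2016, 2018). For a general pool algorithm, they give an exact emulator with $q$ labels and expected stream length at most $m^2(em/(q-1))^{q-1}$. Their 2016 paper proves a lower bound of the form $(m/\mathrm{poly}(q))^{(q-1)/2}$ for the same budget. They obtain much shorter streams for algorithms that greedily maximize a utility. They note that their results mostly concern budgets close to $q$, and anticipate that the length should improve smoothly towards $m$ as the budget grows to $m$. That is the question answered here.

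**Active learning.** The two settings go back to Cohn et al. (1994) and Lewis and Gale (1994); see Hanneke (2014) for a survey. For binary classification, Sabato and Hess separate the unlabeled sample sizes of the two settings by a factor roughly linear in $q$. Arguments based on the splitting index (Dasgupta, 2005) give short streams for VC classes, but let the number of labels grow with the VC dimension. Section 4 shows that the separation is exponential when the number of labels may grow only by a constant factor.

**Resampling and combinatorial tools.** Accepting an observation when it agrees with a simulated decision is the basis of the emulator of Sabato and Hess and of replay evaluation for bandits (Li et al., 2011). Our acceptance step is a single-site Gibbs update (Geman and Geman, 1984). Hiding a set inside a random superset also appears in the proof of the spread lemma by Mossel et al. (2022). Our lower bounds use three known devices: pairwise independence of subset sums (Impagliazzo and Naor, 1996), random constructions of Turán systems (Sidorenko, 1997), and secret sharing for general access structures (Ito et al., 1987). We prove everything that we need from them.

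### 1.2 Contribution

On the algorithmic side, we give an exact emulator for every budget $q\le k\le m$. It treats the pool algorithm as a black box and needs no knowledge of the data distribution. It stores $m$ elements and makes one partial run of the pool algorithm per stream element.

On the theoretical side, we show that its stream length is optimal up to a factor $3q$ when $k\le m-2q$, and that allowing a constant total variation error does not change this conclusion beyond a constant factor. We obtain sharp leading constants for non-adaptive algorithms and for $k=q$. For budgets near $m$, we show that the smooth improvement anticipated by Sabato and Hess holds when $q=o(\sqrt m)$ and fails when $q\gg\sqrt{m\log m}$. Finally, we give lower bounds for realizable multiclass and binary active learning.

## 2 Preliminaries: Pool and Stream Algorithms

Let $D$ be a distribution of element–response pairs $Z=(X,Y)$ on a product of standard Borel spaces. We use "response" and "label" interchangeably, and write $[m]=\{1,\dots,m\}$.

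A *pool algorithm* $\mathcal A$ has a random seed $U$ and sees the elements $X_1,\dots,X_m$ of $m$ independent pairs from $D$. It queries distinct positions $I_1,\dots,I_q\in[m]$. The position $I_i$ is a measurable function of $U$, the $m$ elements and the responses $Y_{I_1},\dots,Y_{I_{i-1}}$. The output is the multiset $\{Z_{I_1},\dots,Z_{I_q}\}$. The algorithm is *non-adaptive* if its queries do not depend on the responses. We write
$$\omega=(U,Z_1,\dots,Z_m),\qquad Q_i(\omega)=\{I_1,\dots,I_i\},$$
and denote the law of $\omega$ by $P$.

A *stream algorithm* is a randomized procedure that sees the elements of an i.i.d. sequence from $D$ one at a time. It may request the response of the current element, but never that of an earlier one. After reading $N$ elements, it stops and outputs $q$ of the pairs that it has requested. It has *budget* $k$ if it never makes more than $k$ requests.

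## 3 Pool-to-Stream Emulation with Extra Labels

### 3.1 Problem Formulation

A stream algorithm *$\eta$-emulates* $\mathcal A$ if, for every $D$, the two output laws are within total variation distance $\eta$. The emulation is *exact* if $\eta=0$. The quantity of interest is
$$T_\eta(m,q,k)=\sup_{\mathcal A}\ \inf_{\mathcal S}\ \sup_D\ \mathbb E N .$$
Here $\mathcal A$ ranges over pool algorithms on arbitrary spaces, and $\mathcal S$ ranges over the $\eta$-emulators of $\mathcal A$ with budget $k$.

Throughout, $1\le q\le k\le m$, and $d=k-q$ is the number of extra labels. Define
$$a_i=\frac{\binom mi}{\binom{d+i}{i}},\qquad L_i=\frac{\binom mi}{\binom{d+i-1}{i-1}},\qquad L=L(m,q,k)=L_q=\frac{\binom mq}{\binom{k-1}{q-1}}.$$
The size of $L$ can be read from
$$L=\frac mq\prod_{l=1}^{q-1}\frac{m-l}{k-l}\ \ge\ \frac mq\Big(\frac mk\Big)^{q-1}. \tag{1}$$

### 3.2 Emulation by Padding and Resampling

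We first recall the two known emulators and then describe ours.

**Direct method.** Request the first $m$ responses and run $\mathcal A$ on the resulting pool. This is exact and has $N=m$, but it needs $k=m$.

**Rejection method.** Sabato and Hess fix the queries one at a time. After fixing $i$ of them, they redraw the rest of the pool until $\mathcal A$ would make the same $i$ queries and then query the newest stream element. The wait is long when $\mathcal A$ searches the pool for a rare $q$-tuple, because $q-1$ fixed elements may be completed by only a $1/\binom mq$ fraction of the stream. Extra labels do not shorten this wait once the $q-1$ elements are fixed.

**Our proposal.** We never fix the queries. We keep a virtual pool and a set $K$ of labeled positions, and after $i$ rounds we require only that the first $i$ queries lie somewhere in $K$. Replacing a pool element may change which members of $K$ are queried. A new element can therefore complete any of the $\binom{d+i}{i}$ subsets of $K$ of size $i$.

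The following proposition tells us when a replacement leaves the law of the pool unchanged, and how long it takes. Write $\omega^{p\leftarrow z}$ for $\omega$ with its $p$th pair replaced by $z$.

**Proposition 1.** *Let $\omega\sim P$, and let $\sigma$ be a random variable with finitely many values such that*
$$\mathbb P(\sigma=s\mid\omega)=c_s\,\mathbb I\{\omega\in E_s\}$$
*for constants $c_s\ge0$ and events $E_s$. Let each value $s$ specify a position $p(s)$. Let $Z_1',Z_2',\dots$ be i.i.d. from $D$ and independent of $(\omega,\sigma)$. Let $W$ be the first $t$ with $\omega^{p(\sigma)\leftarrow Z'_t}\in E_\sigma$, and put $\omega'=\omega^{p(\sigma)\leftarrow Z'_W}$. Then $(\omega',\sigma)$ has the same law as $(\omega,\sigma)$, and $\mathbb EW\le\sum_sc_s$.*

To make the constants $c_s$ small, we keep $K$ uniformly distributed among the supersets of the current queries.

> **Algorithm 1** Padded emulation
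>
> **Input:** a pool algorithm $\mathcal A$ and a budget $k=q+d$.
>
> 1. Draw the seed $U$ and a uniformly random set $K\subseteq[m]$ of size $d$.
> 2. Store the first $m$ stream elements as the virtual pool, requesting the responses at the positions in $K$.
> 3. For $i=0,\dots,q-1$:
>    - (a) Run $\mathcal A$ with seed $U$ on the virtual pool to find $I_{i+1}$.
>    - (b) If $I_{i+1}\notin K$, set $p=I_{i+1}$ and $E=\{Q_i\subseteq K,\ I_{i+1}=p\}$. Otherwise, draw $p$ uniformly from $[m]\setminus K$ and set $E=\{Q_{i+1}\subseteq K\}$.
>    - (c) Try each new stream element at position $p$ until the modified pool satisfies $E$. Request the response of that element, keep it at position $p$, and add $p$ to $K$.
>
> **Output:** the pairs that $\mathcal A$ queries in the final virtual pool.

The test in Step 3(c) needs no new response, because the run of $\mathcal A$ can stop at its first query outside $K$.

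**A numerical example.** The table evaluates Theorems 2 and 3 below for $m=100$ and $q=5$. For comparison, the earlier upper bound at $k=5$ is about $2\times10^{11}$.

| Budget $k$ | 5 | 20 | 50 | 90 |
|---|---|---|---|---|
| Lower bound on $T_0$ | $7.5\times10^7$ | $19{,}424$ | $355$ | $100$ |
| Upper bound for Algorithm 1 | $4.0\times10^8$ | $1.04\times10^5$ | $1{,}981$ | $191$ |

**Theoretical properties.** The first result says that the emulator reproduces everything that the pool algorithm sees. All proofs are in the appendices.

**Theorem 1 (Exact emulation).** *For every $\mathcal A$ and $D$, Algorithm 1 stops almost surely and makes $k$ requests. Its seed and final virtual pool have joint law $P$, and it has requested every response that $\mathcal A$ queries on that pool. In particular, it emulates $\mathcal A$ exactly.*

The second result bounds its cost.

**Theorem 2 (Stream length).** *Algorithm 1 satisfies*
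$$\mathbb EN\ \le\ m+\sum_{i=0}^{q-1}\big(m-d-i+\mathbb I\{d>0\}\big)a_i\ \le\ m+\sum_{i=1}^q iL_i . \tag{2}$$
*If $k\le m-2q$, then $\mathbb EN\le3qL$.*

The third result shows that little more is possible.

**Theorem 3 (Lower bound).** *For $0\le\eta<1$, we have $T_\eta\ge(1-\sqrt\eta)^2L$. Moreover, $T_0\ge m$. Both bounds hold already for non-adaptive pool algorithms, and for emulators that know $D$.*

Together, these results give
$$\frac{\binom mq}{\binom{k-1}{q-1}}\ \le\ T_0(m,q,k)\ \le\ 3q\,\frac{\binom mq}{\binom{k-1}{q-1}}\qquad(q\le k\le m-2q). \tag{3}$$
When $k\le m/2$, (1) gives $q\le\log_2L$, so the gap is logarithmic in the answer.

The gap is smaller still when measured in labels. For $q\ge2$, multiplying $k-1$ by $(3q)^{1/(q-1)}$ divides $L$ by at least $3q$. Within its range, (3) therefore determines the budget needed for a given stream length up to a factor $1+O(\log q/q)$.

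By (1) and Theorem 3, an expected length of $T$ also requires $k\ge m\,(m/(qT))^{1/(q-1)}$. Thus, if $T$ is polynomial in $m$ and $q/\log m\to\infty$, a general emulator must request $(1-o(1))m$ labels.

### 3.3 Extensions

We now refine (3) for small budgets and complete it for large ones.

**Extension 1.** Each end of the interval from $L$ to $qL$ is the right answer in a natural case. Let $T_0^{\rm na}$ denote $T_0$ with the supremum restricted to non-adaptive pool algorithms.

**Theorem 4 (Sharp constants).** *Let $2\le q\le k\le m/3$ and $\theta=k/(m-k)$.*

*(a) We have $L\le T_0^{\rm na}\le(1+5\theta)L$.*

*(b) If $k=q$, then $q\binom mq\le T_0\le(1+3\theta)\,q\binom mq$. The lower bound holds with binary responses.*

Non-adaptive algorithms are cheaper to emulate because their queries can be acquired in a random order.

**Extension 2.** When $k$ is close to $m$, the largest term of (2) need not be the last. An emulator must hold labels in reserve for queries that depend on responses it has not yet seen. The next theorem shows that this cost is unavoidable. Let $R=\max_{1\le i\le q}iL_i$.

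**Theorem 5 (All budgets).** *Let $q\le k<m$.*

*(a) We have $R/(14qm^2)\le T_0\le(q+1)R$.*

*(b) If $q(m-k+q)=o(m)$, then $T_0=(1+o(1))m$.*

*(c) We have $T_0(m,q,m-1)\ge\exp(\lfloor q^2/4\rfloor/m)/(14qm)$.*

The direct method and Theorem 3 give $T_0(m,q,m)=m$. By (b), this value is approached smoothly when $q=o(\sqrt m)$. By (c), when $q/\sqrt{m\log m}\to\infty$, the optimal length is superpolynomial for every $k<m$ and drops to $m$ only at $k=m$.

## 4 The Trade-off in Active Learning

**Problem formulation.** A stream learner might match the accuracy of a pool learner without imitating its queries. To study this, fix a class $\mathcal H$, a known distribution $D_X$ of the elements and an accuracy $\epsilon$. The responses are $Y=h(X)$ for an unknown $h\in\mathcal H$. A learner may return any function $\widehat h$. It *succeeds* if, for every $h\in\mathcal H$, it achieves $D_X(\widehat h\ne h)\le\epsilon$ with probability at least $3/4$.

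By Theorem 1, every successful pool learner yields a successful stream learner with budget $k$ and expected length bounded as in Theorem 2. This includes pool learners whose prediction depends on the unlabeled part of the pool.

**Multiclass classification.** With a large label set, the whole trade-off persists, up to a constant factor in the pool size when $\epsilon$ is fixed.

**Theorem 6 (Multiclass lower bound).** *Let $0<\epsilon\le1/4$ and $m_0=\lfloor\epsilon m/2\rfloor\ge20$, and let $q\le k<m_0$. There are a finite class $\mathcal H$ and a distribution $D_X$ for which a pool learner succeeds with $m$ elements and $q$ labels, while every successful stream learner with budget $k$ has*
$$\max_{h\in\mathcal H}\mathbb EN\ \ge\ \frac{L(m_0,q,k)}{40\,\epsilon}.$$

**Binary classification.** With two labels, an exponential separation survives any constant-factor increase in the budget.

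**Theorem 7 (Binary lower bound).** *Let $b=\lceil\log_2(16k/q)\rceil$ and $s=\lfloor q/(2b)\rfloor$. Suppose that $s\ge1$ and $m\ge1300kq^2$. There are a finite binary class $\mathcal H$, a distribution $D_X$ and an accuracy $\epsilon\ge1/(65k)$ for which a pool learner succeeds with $m$ elements and $q$ labels, while every successful stream learner with budget $k$ has*
$$\max_{h\in\mathcal H}\mathbb EN\ \ge\ 2^{-k}\Big(\frac{m}{130kq}\Big)^{s}.$$

For $k=O(q)$, $m\ge q^4$ and large $q$, this bound is $m^{\Omega(q)}$. Theorem 2 gives $m^{O(q)}$.

## 5 Conclusion and Discussion

We have determined how extra labels shorten the stream needed to emulate a pool algorithm. The optimal length behaves like $\binom mq/\binom{k-1}{q-1}$, except at budgets near $m$, where adaptivity can cause a jump.

Some gaps remain. For adaptive algorithms and $k>q$, our bounds differ by a factor $O(q)$, and by a polynomial in $m$ when $k>m-2q$. The jump is located only between $q\approx\sqrt m$ and $q\approx\sqrt{m\log m}$. The lower bounds in Theorems 5 and 6 use large finite response sets. For binary classification, we do not know whether $\mathrm{poly}(q,\log m)$ labels always allow a stream of polynomial length to match the accuracy of a pool learner.

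## A PROOFS OF THE MAIN RESULTS

This appendix proves Proposition 1 and Theorems 1–5. The definitions give $a_0=1$, $L_1=m$ and
$$(i+1)L_{i+1}=(d+i+1)a_{i+1}=(m-i)a_i\quad(i\ge0),\qquad \frac{(i+1)L_{i+1}}{iL_i}=\frac{m-i}{d+i}\quad(i\ge1). \tag{4}$$

**Proof of Proposition 1.** Fix $s$. Write $\omega=(v,z)$, where $z$ is the pair at position $p(s)$ and $v$ is everything else. Let $P_-$ be the law of $v$ under $P$, and let $B_v=\{z:(v,z)\in E_s\}$. On the event $\{\sigma=s\}$, the law of $\omega$ is
$$c_s\,P_-(dv)\,D(dz)\,\mathbb I\{z\in B_v\}.$$
Hence, on this event, $v$ has measure $c_sD(B_v)P_-(dv)$, and $D(B_v)>0$ almost surely. Given $v$ and $\sigma=s$, the pair $z$ has law $D(\cdot\mid B_v)$. The first $Z'_t$ in $B_v$ has the same conditional law, which proves the first claim.

Given $v$ and $\sigma=s$, the time $W$ is geometric with mean $1/D(B_v)$. Therefore
$$\mathbb E[W;\sigma=s]=c_s\,P_-\{D(B_v)>0\}\le c_s .$$
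Summing over $s$ proves the second claim. ∎

**Proof of Theorem 1 (Exact emulation).** Let $\omega$ consist of the seed and the pairs in the virtual pool, including the responses that were not requested. We prove the following statement by induction on $i$.

> After $i$ rounds, $\omega\sim P$. Given $\omega$, the set $K$ is uniform among the $\binom{m-i}{d}$ sets of size $d+i$ that contain $Q_i(\omega)$.

The statement holds for $i=0$ by construction. Assume it for some $i<q$, and put $j=d+i$. Let $\sigma$ record $K$, $p$ and which case of Step 3(b) occurred. For each $K$ of size $j$ and each $p\notin K$, the hypothesis of Proposition 1 holds in the two cases with
$$
\begin{aligned}
E_s&=\{Q_i\subseteq K,\ I_{i+1}=p\}, & c_s&=\binom{m-i}{d}^{-1},\\
E_s&=\{Q_{i+1}\subseteq K\}, & c_s&=\binom{m-i}{d}^{-1}\frac1{m-j}.
\end{aligned}\tag{5}
$$
The round starts at a stopping time, so the unread stream is i.i.d. and independent of $(\omega,\sigma)$. Neither event depends on the response at $p$. Thus Step 3(c) performs exactly the replacement in Proposition 1. It ends almost surely and preserves the joint law of $(\omega,K,p)$.

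We may therefore compute the law of $K\cup\{p\}$ given $\omega$ before the replacement. Write $K=Q_i\cup S$, where $S$ is a uniform $d$-subset of $[m]\setminus Q_i$.

- If $I_{i+1}\notin S$, the new set is $Q_{i+1}\cup S$.
- If $I_{i+1}\in S$, the new set is $Q_{i+1}\cup S'$, where $S'$ is obtained from $S$ by replacing $I_{i+1}$ with a uniform position outside $K$.

In both cases, the part outside $Q_{i+1}$ is a uniform $d$-subset of $[m]\setminus Q_{i+1}$. This completes the induction.

Every position in $K$ holds a requested pair and is never replaced again. At the end, $Q_q\subseteq K$, and the number of requests is $d+q=k$. ∎

**Proof of Theorem 2 (Stream length).** There are $\binom mj(m-j)$ pairs $(K,p)$ in (5), and the second case cannot occur when $d=0$. Also,
$$\binom mj\Big/\binom{m-i}{d}=\binom mi\Big/\binom ji=a_i .$$
By Proposition 1, the round with index $i$ reads at most $(m-j+\mathbb I\{d>0\})a_i$ elements in expectation. Adding the first $m$ elements gives the first bound in (2). The second follows from $\mathbb I\{d>0\}\le d$ and (4).

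Now let $k\le m-2q$, so that $m-d\ge3q$. For $i<q$, this gives $m-d-i+1\le2(m-d-2i)$. By (4),
$$(m-d-2i)a_i=(d+i+1)a_{i+1}-(d+i)a_i .$$
The sum telescopes, and so $\mathbb EN\le m+2ka_q=m+2qL$. Finally, $m\le qL$ by (1). ∎

The lower bounds rest on two lemmas.

**Lemma 1.** *Suppose that some nonempty lists of elements are called marked. Suppose that, for every unmarked list of length less than $j$, appending a fresh element gives a marked list with probability at most $\rho$. Then, for any stream algorithm, the list of requested elements becomes marked within the first $j$ requests with probability at most $\rho\,\mathbb EN$.*

*Proof.* The event $\{N\ge t\}$ and the list requested before time $t$ are determined before the $t$th element is drawn. So the probability that the list first becomes marked at time $t$, and within $j$ requests, is at most $\rho\,\mathbb P(N\ge t)$. Sum over $t$. ∎

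**Lemma 2.** *Let $\xi_1,\dots,\xi_m$ be independent and uniform on a finite abelian group or on $\mathbb R/\mathbb Z$. Let $C$ be a set of measure $\delta>0$, and put $\mu=\delta\binom ms$. With probability at least $\mu/(1+\mu)$, some $s$ of the variables have their sum in $C$.*

*Proof.* Each subset sum is uniform. Of two distinct $s$-subsets, each contains an index outside the other, so their sums are independent. The number $V$ of sums in $C$ thus has $\mathbb EV=\mu$ and $\mathbb EV^2\le\mu^2+\mu$. By the Cauchy–Schwarz inequality, $\mathbb P(V>0)\ge(\mathbb EV)^2/\mathbb EV^2$. ∎

**Proof of Theorem 3 (Lower bound).** Let $0<\eta<1$, $\mu=\sqrt\eta/(1-\sqrt\eta)$ and $\delta=\mu/\binom mq$. If $\delta>1$, then $(1-\sqrt\eta)^2L\le L/(1+\mu)<1$, and there is nothing to prove.

Otherwise, let $X$ be uniform on $\mathbb R/\mathbb Z$ and let $Y$ be constant. Mark a list if some $q$ of its entries have their sum in $[0,\delta)$. Let $\mathcal A$ query such a $q$-tuple when the pool contains one, and the first $q$ positions otherwise. By Lemma 2, its output is marked with probability at least $\sqrt\eta$.

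The requests of an $\eta$-emulator are therefore marked with probability at least $\sqrt\eta-\eta$. By a union bound, Lemma 1 applies with $j=k$ and $\rho=\delta\binom{k-1}{q-1}=\mu/L$. Hence
$$\mathbb EN\ge(\sqrt\eta-\eta)L/\mu=(1-\sqrt\eta)^2L .$$
Since $T_0\ge T_\eta$, letting $\eta\to0$ gives $T_0\ge L$.

For the last bound, let $\mathcal A$ include an element of $[0,\delta)$ among its queries whenever the pool has one. Lemma 1 gives $1-(1-\delta)^m\le\delta\,\mathbb EN$ for every exact emulator. Let $\delta\to0$. ∎

**Proof of Theorem 4 (Sharp constants).** We have $\theta\le1/2$. By (1) and $q\ge2$, we also have $m/L\le q(k/m)^{q-1}\le2\theta$.

(a) The lower bound is Theorem 3. For the upper bound, note that $Q=Q_q$ can be computed without responses. Read $m$ elements without labeling them, set $K=\emptyset$, and run $k$ rounds.

- In each of the first $d$ rounds, choose $p$ uniformly outside $K\cup Q$.
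- In each of the last $q$ rounds, choose $p$ uniformly in $Q\setminus K$.

In every round, accept at position $p$ the first stream element that leaves both $|Q\cap K|$ and $\mathbb I\{p\in Q\}$ unchanged. Request its response and add $p$ to $K$.

By induction and Proposition 1, after each round $\omega\sim P$. Moreover, given $\omega$, the set $K$ is uniform among the sets with the prescribed numbers of positions inside and outside $Q$. In particular, the final $K$ contains $Q$, and the emulation is exact.

In round $j$, the record $\sigma=(K,p)$ has $j\binom mj$ possible values. For $j\le d$, each has $c_s=1/\big(j\binom{m-q}{j}\big)$. For $j=d+i$, each has $c_s=1/\big(i\binom qi\binom{m-q}{d}\big)$. So round $d+i$ has expected length at most
$$e_i=\frac{m\binom{m-1}{d+i-1}}{q\binom{q-1}{i-1}\binom{m-q}{d}} .$$
Here $e_q=L$. Since $\binom{m-1}{l-1}\le\theta\binom{m-1}{l}$ for $1\le l<k$, we get $e_i\le\theta^{q-i}L$.

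Round $j\le d$ has expected length at most $\binom mj/\binom{m-q}{j}$, which increases with $j$. These rounds therefore cost at most
$$d\,\frac{\binom md}{\binom{m-q}{d}}=\frac{dq}{m-d}\,e_1\le q\theta^qL\le\theta L .$$
In total, $\mathbb EN\le m+\theta L+L/(1-\theta)\le(1+5\theta)L$.

(b) By (4), $iL_i\le\theta^{q-i}qL$. So (2) gives $T_0\le m+qL/(1-\theta)\le(1+3\theta)qL$, and here $L=\binom mq$.

For the lower bound, let $X$ be uniform on $\mathbb R/\mathbb Z$, and let $Y$ be an independent Bernoulli$(\gamma)$ variable. A *flag* consists of a *body* $B$ of $q-1$ indices and a *head* $h\notin B$ such that
$$2X_h+\sum_{l\in B}X_l\in[0,\delta).$$
Distinct pairs $(B,h)$ give non-proportional integer linear forms. Two such forms define a surjective homomorphism onto $(\mathbb R/\mathbb Z)^2$, so their values are independent and uniform. As $\delta\to0$ with $m$ and $q$ fixed, the pool thus has exactly one flag with probability $q\binom mq\delta-O(\delta^2)$. It has more than one with probability $O(\delta^2)$.

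If the pool has exactly one flag, $\mathcal A$ queries its body. It then queries the head if all these responses are $0$, and some other position if not. In all other pools, it queries the first $q$ positions.

Let $F_0$ be the event that the output contains a flag. Let $F_1$ be the event that it contains a flag with a response $1$ in its body. Then
$$\mathbb P(F_0)\ge(1-\gamma)^q\,q\binom mq\delta-O(\delta^2),\qquad \mathbb P(F_1)=O(\delta^2).$$
An exact emulator with $k=q$ has the same probabilities, and it outputs all of its requests. By Lemma 1, its last request is the head of a flag with probability at most $\delta\,\mathbb EN$. The event that its last request lies in the body of a flag is determined before the last response is seen. This event therefore has probability at most $\mathbb P(F_1)/\gamma$. Hence
$$\mathbb P(F_0)\le\delta\,\mathbb EN+O(\delta^2)/\gamma .$$
Divide by $\delta$, let $\delta\to0$, and then let $\gamma\to0$. ∎

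**Proof of Theorem 5 (All budgets).** (a) The upper bound follows from (2) and $R\ge L_1=m$. If $q=1$, the lower bound follows from $T_0\ge m$. So let $q\ge2$.

By (4), $(i+1)L_{i+1}\ge iL_i$ whenever $i\le(m-d)/2$. Since $m-d\ge q+1$, the maximum $R$ is attained at some $i$ with $q/2+1\le i\le q$. Fix this $i$, and put $j=d+i$ and $n=\binom mi$. It suffices to prove $T_0\ge L_i/(14m^2)$.

*Step 1: a hypergraph.* Let $\beta=2m(\ln n)/n$, and note that $n\ge m$ and $\ln n\le m$. If $\beta\ge1$, then $L_i\le n\le2m^2$, and the claim is trivial.

Otherwise, make each $i$-subset of $[n]$ an edge independently with probability $\beta$. A given $m$-subset has $n$ subsets of size $i$, so it contains no edge with probability at most $e^{-\beta n}=n^{-2m}$. By the exponential Markov inequality, a given $(i-1)$-subset lies in more than $3\beta n$ edges with probability at most $e^{(e-4)\beta n}\le n^{-2m}$. By a union bound, there is a hypergraph in which

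- every $m$-subset of $[n]$ contains an edge, and
- every $(i-1)$-subset lies in at most $6m^2$ edges.

Call a list *clean* if its entries are distinct and contain no edge. Appending a uniform element of $[n]$ to a clean list of length less than $j$ makes it unclean with probability at most
$$\frac{m+6m^2\binom{j-1}{i-1}}{n}\le\frac{7m^2}{L_i}. \tag{6}$$

*Step 2: the pool algorithm.* Let $X$ be uniform on $[n]$. Let $Y$ be an independent random subset of $[n]$ that takes every value with positive probability and is empty with probability at least $1-1/(2k)$.

For a set $M$ and a multiset $S$ with multiplicities $S(x)$, define the *excess*
$$\mathrm{ex}_M(S)=\sum_x\big(S(x)-\mathbb I\{x\in M\}\big)_+ .$$
It is nondecreasing in $S$. Suppose that part of the pool has smaller excess than the whole pool. Then some summand can still be raised, so adding at most two pool elements increases the excess. One element suffices if the pool has no repeats.

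The algorithm $\mathcal A$ first fixes an ordering of the pool. If the pool has a repeated element, the ordering starts with two copies of such an element. Otherwise, it starts with an edge. The algorithm queries in this order while the responses are empty. At the first nonempty response $M$, it chooses all its remaining queries so as to maximize $\mathrm{ex}_M$ of the $q$ queried elements.

*Step 3: the reserve.* We claim that, for an exact emulator with budget $k$, it has probability zero that the first $j$ requests form a clean list and all have empty responses.

Suppose otherwise. Then, for some clean set $M$ of size $j$, the following event has positive probability: the first $j$ requests are the elements of $M$, their responses are empty, and every later response equals $M$. This is because responses are independent of the past and there are at most $k$ of them.

On this event, the output pairs with empty responses have distinct elements of $M$, and there are at most $k-j=q-i$ other pairs. So the output has excess at most $q-i$. By exactness, some run of $\mathcal A$ produces such an output. The pool of that run has excess at least $m-j\ge q-i+1$. There are two cases.

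- The pool has a repeated element. Two copies of an element cannot both appear in the output with empty responses, so $M$ is received at the first or second query. The algorithm can complete the pair, which has excess at least $1$. It can then reach excess $q-i+1$ with at most $2(q-i)\le q-2$ further queries.
- The pool has no repeats. Its initial edge is not contained in $M$. Let $l\le i$ be the first place in the ordering whose element lies outside $M$. Only elements of $M$ have empty responses in the output, so $M$ is received at or before query $l$. The algorithm can follow the ordering through place $l$, which gives excess $1$. It can then reach excess $q-i+1$ with $q-i\le q-l$ further queries.

Since $\mathcal A$ maximizes the excess, its output has excess at least $q-i+1$ in both cases. This contradiction proves the claim.

*Step 4: conclusion.* With probability at least $1/2$, all requested responses are empty. On this event, the requested list almost surely becomes unclean within $j$ requests. If there are at least $j$ requests, this is Step 3. If there are fewer, it holds because every output of $\mathcal A$ with only empty responses contains a repeat or an edge. Lemma 1 and (6) now give $1/2\le7m^2\,\mathbb EN/L_i$.

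(b) Let $g=m-d=m-k+q$, so that $qg=o(m)$. For $i<q$, we have $a_i\le(1-g/m)^{-q}=1+o(1)$. By (2),
$$T_0\le m+(1+o(1))\,q(g+1)=(1+o(1))m .$$
Theorem 3 gives $T_0\ge m$.

(c) Here $m-d=q+1$. By (4) and $\ln x\ge1-1/x$,
$$\ln\frac Rm\ge\sum_{l=1}^{\lfloor q/2\rfloor}\ln\frac{m-l}{d+l}\ge\sum_{l=1}^{\lfloor q/2\rfloor}\frac{q+1-2l}{m}=\frac{\lfloor q^2/4\rfloor}{m}.$$
Apply part (a). ∎

## B ACTIVE LEARNING

This appendix proves Theorems 6 and 7. In both constructions, the domain consists of *test points*, which must be classified well, and *code points*, which have total mass $\epsilon$ and may all be misclassified. Certain rare tuples of code points reveal information about the labels of the test points. We use the Chernoff bound in the following form: a binomial variable with mean at least $2m_0$ is below $m_0$ with probability at most $e^{-m_0/4}$.

**Proof of Theorem 6 (Multiclass lower bound).** Let $n=\lfloor\binom{m_0}{q}/10\rfloor$. Since $\binom{m_0}{q}\ge20$, we have $n\ge\binom{m_0}{q}/20$.

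The code points are $\mathbb Z_n\times[10m_0^2]$, and they share mass $\epsilon$ equally. There are $a=100k$ test points, which share mass $1-\epsilon$ equally. An *edge* is a set of $q$ code points whose first coordinates sum to zero.

A hypothesis is given by a vector $v\in\mathbb F_2^a$ and, for every edge $e$, by shares $v_{e,x}\in\mathbb F_2^a$ for $x\in e$, with $\sum_{x\in e}v_{e,x}=v$. It labels test point $t$ by the $t$th bit of $v$. It labels a code point $x$ by the tuple $(v_{e,x})_{e\ni x}$.

*Pool learner.* The pool contains $m_0$ code points except with probability $e^{-5}$. The first $m_0$ of them are distinct except with probability $1/20$. By Lemma 2, some $q$ of them have first coordinates summing to zero, except with probability $1/11$. So the pool contains an edge with probability more than $3/4$. Querying this edge reveals $v$, which gives error at most $\epsilon$.

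*Stream learner.* Draw the target uniformly from $\mathcal H$. Let $G$ be the event that the requested points contain an edge. Lemma 1 gives
$$\mathbb P(G)\le\frac{\epsilon}{n}\binom{k-1}{q-1}\,\mathbb EN .$$
Given $v$, the shares of different edges are independent, and any $q-1$ shares of one edge are independent and uniform. Hence the likelihood of a history outside $G$ depends on $v$ only through the requested test labels. Given such a history, at least $a-k$ bits of $v$ are still independent and uniform.

Error at most $\epsilon$ allows at most $a/3$ mistakes on test points. By Chebyshev's inequality, this has conditional probability less than $1/4$. A successful learner therefore has $\mathbb P(G)\ge1/2$. It follows that
$$\mathbb EN\ge\frac{n}{2\epsilon\binom{k-1}{q-1}}\ge\frac{L(m_0,q,k)}{40\,\epsilon}.$$
The maximum over targets is at least this average. ∎

**Proof of Theorem 7 (Binary lower bound).** Let $a=\lceil q/2\rceil$, $n=2^ba$ and $\epsilon=1/(2n+1)$. Then $8k\le n\le32k$ and $16k\le1/\epsilon\le65k$. Put
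$$\Lambda=\frac{m}{130kq},\qquad m_0=\Big\lfloor\frac{\epsilon m}{2b}\Big\rfloor,\qquad r=\Big\lfloor\log_2\frac{\binom{m_0}{s}}{10b}\Big\rfloor .$$
The assumptions give $\Lambda\ge10q\ge20b$. Also, $\epsilon m/(2b)\ge\Lambda q/b\ge2s\Lambda$, so $m_0\ge s\Lambda$. Therefore $\binom{m_0}{s}\ge\Lambda^s$, which gives $r\ge1$ and $2^r\ge\Lambda^s/(20b)$.

The code points are the pairs $(l,u)\in[b]\times\mathbb F_2^r$, and they share mass $\epsilon$ equally. We call $l$ the *block* of the point. The test points are the $n$ elements of $\mathbb F_2^b\times[a]$, each of mass $2\epsilon$.

Fix a nonzero $e\in\mathbb F_2^r$. A hypothesis is given by $w_1,\dots,w_b\in\mathbb F_2^r$ and $t\in[a]$. It labels $(l,u)$ by $\langle w_l,u\rangle$. Its only positive test point is $(z,t)$, where $z_l=\langle w_l,e\rangle$. A function has error at most $\epsilon$ exactly when it is correct on all test points.

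*Pool learner.* Each block contributes at least $m_0$ pool elements, except with probability $e^{-m_0/4}\le e^{-5b}$. By Lemma 2, some $s$ of these have vectors summing to $e$, except with probability $1/(10b)$. Their labels then sum to $z_l$. So $bs\le\lfloor q/2\rfloor$ queries reveal $z$.

The learner next queries each distinct pool point of the form $(z,t')$, which takes at most $a$ queries. The positive test point is absent from the pool with probability at most $e^{-2\epsilon m}\le e^{-40}$. In total, the learner uses at most $q$ queries and fails with probability less than $1/4$.

*Stream learner.* Draw $w_1,\dots,w_b$ and $t$ uniformly and independently. Let $V_l$ be the span of the vectors requested in block $l$. Let $G$ be the event that $e\in V_l$ for some $l$ at the end of the run. A new request $(l,u)$ can bring $e$ into $V_l$ only if $u\in e+V_l$, and $|V_l|\le2^{k-1}$ before that request. Lemma 1 gives
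$$\mathbb P(G)\le\epsilon\,2^{k-1-r}\,\mathbb EN .$$

Consider a reference run in which every test point is labeled $0$, and the code points are labeled by uniform linear functions independent of $(z,t)$. In the real run, given $(z,t)$ and the past, a request $u\notin V_l+\mathrm{span}(e)$ receives a fresh uniform bit. A request $u\in V_l$ receives the label determined by the earlier ones. The same is true in the reference run. We can therefore couple the two runs so that they agree until a request causes $G$ or hits the positive test point.

Suppose that the real run achieves error at most $\epsilon$ outside $G$. Then the reference run either requests $(z,t)$, or returns a function whose only positive test point is $(z,t)$. The reference run is independent of the uniform point $(z,t)$, so this has probability at most $(k+1)/n\le1/4$.

A successful learner thus has $\mathbb P(G)\ge1/2$. Since $k\ge q\ge2b$,
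$$\mathbb EN\ge\frac{2^{r-k}}{\epsilon}\ge\frac{16k}{20b}\,2^{-k}\Lambda^s\ge2^{-k}\Lambda^s .$$
Again, the maximum over targets is at least this average. ∎
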